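# SkylineHash: MinHash for Cartesian products

Claude

*Autonomous unpublished manuscript*

**Abstract.** At constant accuracy, HyperMinHash summarizes a set in $O(\log\log n)$ bits, and its sketches can be merged under union. We determine what it costs to support Cartesian products as well. For relations with a fixed number $k$ of attributes, the optimal sketch size is $\epsilon^{-2}\log^{k-1}n$ bits, up to factors polynomial in $\log\log n$ and $\log(1/\epsilon)$. Our sketch composes losslessly and estimates cardinalities, Jaccard indices and arbitrary Boolean queries. The lower bound holds for all sketches, including those that depend on the order of operations. For binary words of length $k$ under union and concatenation, the optimal size is $2^{\Theta(\sqrt k)}$. If products may interleave the $k$ positions, it is $2^{\Theta(k)}$.

## 1 Introduction

Database queries often count combinations of items. The question *"how many distinct patient–physician pairs have shared a ward?"* asks for the size of $\bigcup_z A_z\times B_z$, where $A_z$ and $B_z$ are the patients and physicians of ward $z$. The follow-up *"how many of those pairs also met last year?"* intersects two such unions.

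If we have kept only a small sketch of each $A_z$ and $B_z$, these questions require us to multiply sketches and then merge the results without counting any pair twice. This paper determines how large such sketches must be. Logarithms are binary, and we write $b=\log\log n+\log(1/\epsilon)$.

### 1.1 MinHash and HyperMinHash

MinHash [2] represents a set by its smallest hash values. The sketch of a union can be computed from the sketches of its parts, and coordinated samples of this kind support general set expressions [3]. HyperLogLog [4] keeps only the exponents of the minima. Yu and Weber's HyperMinHash [1] adds a short mantissa, and estimates Jaccard indices to additive error $\epsilon$ with $O(\epsilon^{-2})$ buckets of $O(b)$ bits.

Their case for HyperMinHash over smaller fingerprints is that it composes. However, it hashes a tuple as an indivisible item, so the sketches of $A$ and $B$ do not determine that of $A\times B$.

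### 1.2 Unions of products

Cohen [5] and Amossen, Campagna and Pagh [6] estimate $|\bigcup_z A_z\times B_z|$ quickly when the factors can be read in full. Streaming algorithms for unions of structured sets [7] likewise need to sample from each arriving set and test membership in it. Linear sketches can be multiplied [8], but they count duplicates repeatedly. Joins on an attribute hidden inside the sketches need polynomial space [9], so we do not consider them.

### 1.3 Emptiness queries

The closest earlier work counts tuples by asking whether a relation meets a box $X_1\times\dots\times X_k$. For $k=2$, Addanki, McGregor and Musco [10] use $\epsilon^{-5}\log^5 n\,(\log\log n)^{O(1)}$ non-adaptive queries. The answers compose under union and product, so they form a sketch of that size. This is the best published bound we know of.

Dell, Lapinskas and Meeks [11] show that adaptive algorithms need $\log^{\Theta(k)}n$ queries. Their lower bound concerns box queries and does not constrain general sketches. We borrow the idea of sampling rows in proportion to estimated degree from [10], and that of hiding a box of random shape in noise from [11].

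### 1.4 The cost of products

We prove the following bounds, in bits. The last two rows are for small constant $\epsilon$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Fixed $k\ge2$, with $n$ values per attribute | $O(\epsilon^{-2}\log(1/\epsilon)\,b\log^{k-1}n)$ | $\Omega(\epsilon^{-2}(\log n/b)^{k-1})$ |
| Binary words of length $k$, concatenation | $2^{O(\sqrt k)}$ | $2^{\Omega(\sqrt k)}$ |
| $k$ binary attributes, all products | $2^k$ (truth table) | $2^{\Omega(k)}$ |

In particular, LogLog space is possible for one attribute and impossible for two. As in [1], shared randomness and a random oracle are free.

## 2 Methods

Hash each attribute separately, so that a tuple becomes a point in $k$ dimensions. The analogue of the minimum is the *skyline*, the set of coordinatewise minimal points. The skyline of a union is determined by the two skylines, and the skyline of a product is their product. Among $n$ random points, about $\log^{k-1}n$ lie on the skyline [12].

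We store a slightly thickened skyline in floating-point form. The difficulty lies in estimation, because tuples that share values have dependent hashes.

### 2.1 Implementation details

#### 2.1.1 SkylineHash sketch

Let $K=4k+5$. The integers $L,q,r$ are chosen in the proof of Theorem 1. For each $t=0,\dots,q$, the sketch has $2^{q-t}$ *buckets* of capacity $M=2^t$. All buckets use independent randomness.

A bucket gives each value $a$ of attribute $i$ independent $\mathrm{Exp}(1)$ hashes $h_{i1}(a),\dots,h_{iK}(a)$ and a uniform $r$-bit tag. The *code* of $a$ consists of the tag and the exponents $e_{ij}(a)=\lceil\log h_{ij}(a)\rceil$, clamped to $[-L,L]$. The tag plays the role of the mantissa in [1]. Tuples are coded coordinatewise.

For a set $I$ of attributes, $j\in[K]^I$ and $\ell\in\{-L,\dots,L\}^I$, define the *box*
$$B_{j,\ell}=\{x: e_{ij_i}(x_i)\le \ell_i\text{ for all }i\in I\}.$$
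Write $\langle X\rangle=X$ if $|X|\le M$, and $\langle X\rangle=\top$ otherwise. For a relation $S$ on $I$, the bucket is the table with entries $T[B]=\langle\operatorname{code}(S\cap B)\rangle$.

#### 2.1.2 Union and product

Set $\top\cup X=\top$, $\top\times\varnothing=\varnothing$, and $\top\times X=\top$ for $X\ne\varnothing$, and symmetrically. The two operations are
$$\operatorname{Union}(T,T')[B]=\langle T[B]\cup T'[B]\rangle,$$
$$\operatorname{Product}(T,T')[B\times B']=\langle T[B]\times T'[B']\rangle .$$
Coding commutes with union and product, so these are exactly the tables of the union and the product.

#### 2.1.3 Estimating cardinality and Boolean queries

Let $S_1,S_2,\dots$ be finitely many relations on the same attributes, which we take to be $[k]$. Let $S$ be their union. A *Boolean query* asks for the size of the set $F$ of tuples in $S$ whose memberships in $S_1,S_2,\dots$ satisfy a given formula. Cardinality is the case $F=S$.

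We apply Cohen's estimator [5] one attribute at a time. For nonempty $V\subseteq S$, assign weights to the prefixes of its tuples as follows. A full tuple has weight 1. For a prefix $v$ of length $i-1$, put
$$\mu_j(v)=\min_a\frac{h_{ij}(a)}{\omega_V(va)},\qquad \omega_V(v)=\frac{K-1}{\sum_{j=1}^K\mu_j(v)},\tag{1}$$
where $va$ ranges over the prefixes of length $i$ extending $v$. Write $\omega_V$ for the weight of the empty prefix.

For $j\in[K]^k$, the *winner* $x^j$ is the tuple reached by following the minimizer of $\mu_{j_1}$, then that of $\mu_{j_2}$, and so on. Ties have probability zero. Put
$$Y(V)=\omega_V\,\mathbf 1[x^{(1,\dots,1)}\in F],\qquad Y(\varnothing)=0.$$

The estimator combines capacities by the multilevel Monte Carlo method [13].

1. Merge the given sketches to obtain the sketch of $S$.
2. In a bucket of capacity $2^t$, for $u\in\{t-1,t\}$, let $V_u$ be the union of the entries that are sets of size at most $2^u$. Thus $V_{-1}=\varnothing$.
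3. For each distinct code in each attribute of $V_t$, draw $K$ real hashes from the exponential law conditioned on the stored exponents.
4. Compute $Y(V_t)-Y(V_{t-1})$. To test whether a winner is in $S_i$, look it up in the table of $S_i$, at a box whose entry for $S$ lists it.
5. Average over the buckets of each capacity, and add the $q+1$ averages.

### 2.2 Proofs

**Definition 1.** A *relation* with schema $I\subseteq[k]$ is a subset of $[n]^I$. An *expression* combines base relations by unions of equal schemas and products of disjoint schemas. Subexpressions may be shared. In the *word model*, $n=2$ and every schema is an interval, so products are concatenations.

**Definition 2.** An *$s$-bit scheme* consists of a map from base relations to $s$-bit strings, rules for union and product that each turn two such strings into one, and an estimator. All of these may use the schemas, a shared random seed and private coins.

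The scheme has *error $\epsilon$* if, for every fixed expression with value $S$, its final estimate is within $\epsilon|S|$ of $|S|$ with probability at least $2/3$. It is *lossless* if the final string depends only on $S$ and the seed. It *answers Boolean queries* if it estimates each fixed $|F|$ as in Section 2.1.3 within $\epsilon|S|$ with probability at least $0.9$, however many relations are involved.

We prove four theorems.

**Theorem 1.** Fix $k$. For $n\ge4$ and $1/n\le\epsilon\le1/2$, SkylineHash is lossless, answers Boolean queries, and always occupies $O(\epsilon^{-2}\log(1/\epsilon)\,b\log^{k-1}n)$ bits.

**Theorem 2.** Fix $k\ge2$. For large $n$ and $n^{-1/100}\le\epsilon\le1/40$, every scheme with error $\epsilon$ uses $\Omega(\epsilon^{-2}(\log n/b)^{k-1})$ bits.

**Theorem 3.** In the word model, there is a lossless scheme of $2^{O(\sqrt k)}\epsilon^{-O(1)}$ bits that answers Boolean queries. Every scheme with error $1/40$ uses $2^{\Omega(\sqrt k)}$ bits.

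**Theorem 4.** For $n=2$ and unrestricted schemas, every scheme with error $1/40$ uses $2^{\Omega(k)}$ bits.

The rest of this subsection proves Theorem 1, with constants depending on $k$. We treat the schema $[k]$, as smaller schemas are identical. The main step is to show that winners lie close to the skyline.

**Proposition 5.** Let $S\ne\varnothing$ have winners $x^j$. Let $N_j$ count the $y\in S$ with $h_{ij_i}(y_i)\le2h_{ij_i}(x^j_i)$ for all $i$, and put $N=\max_jN_j$. Then
$$\mathbb E\,Y(S)=|F|,\qquad \mathbb E[\omega_S^2N]=O(|S|^2).$$

We begin with three lemmas. Let $d(v)$ be the number of tuples of $S$ with prefix $v$. For $x\in S$, put $p_i(x)=d(x_{\le i})/d(x_{<i})$, so that $\prod_ip_i(x)=1/|S|$.

**Lemma 6.** If $\varnothing\ne V\subseteq S$, then $\omega_V\le\omega_S$. If $V$ contains every winner of $S$, then $Y(V)=Y(S)$.

*Proof.* Induct from long prefixes to short ones. Deleting extensions or lowering their weights can only raise the minima in (1), so $\omega_V(v)\le\omega_S(v)$ for every prefix $v$ of $V$.

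Now suppose that $V$ contains the winners. If $v$ is a prefix of a winner, so are all $K$ of its minimizing extensions. By induction they keep their weights in $V$, while no competitor gains weight. Hence the minimizers and the weight of $v$ are unchanged. ∎

**Lemma 7.** For every tuple $y$ and every $J\subseteq[k]$,
$$\sum_{x\in S:\,x_J=y_J}\ \prod_{i\notin J}p_i(x)\le1.$$

*Proof.* Build a tuple from left to right. At $i\in J$, append $y_i$, and abort if the result is not a prefix. At $i\notin J$, extend $v$ to $va$ with probability $d(va)/d(v)$. The sum is the probability of finishing. ∎

**Lemma 8.** Fix $j\in[K]^k$. Define $\omega^+$ on the prefixes of $S$ by (1), omitting the term $\mu_{j_i}$ from the sum at attribute $i$. Then for every prefix $v$, we have $\omega_S(v)\le\omega^+(v)$, and both $\omega^+(v)/d(v)$ and $d(v)/\omega_S(v)$ have $(4k+3)$rd moment $O(1)$.

*Proof.* The inequality follows by induction. For the moments, let $v$ have length $i-1$ and condition on the hashes of the attributes after $i$. The $K$ minima in (1) are then independent exponentials of rate $\sum_a\omega_S(va)$. Therefore
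$$\frac{\omega_S(v)}{d(v)}=\frac{K-1}{\Gamma_K}\sum_a\frac{d(va)}{d(v)}\cdot\frac{\omega_S(va)}{d(va)},$$
where $\Gamma_K$ is a Gamma$(K,1)$ variable independent of the sum. The same holds for $\omega^+$ with $\Gamma_{K-1}$.

The sum is a convex combination, and the functions $u^{\pm(4k+3)}$ are convex. By Jensen's inequality, each attribute multiplies the relevant moment bound by at most $\mathbb E(\Gamma_K/(K-1))^{4k+3}$ or $\mathbb E((K-1)/\Gamma_{K-1})^{4k+3}$. Both are finite because $4k+3<K-1$. ∎

*Proof of Proposition 5.* A minimum of independent exponentials is independent of its minimizer, and $\mathbb E[(K-1)/\Gamma_K]=1$. So, conditionally on the later attributes,
$$\mathbb E\big[\omega_S(v)\,\mathbf 1[a\text{ attains }\mu_1(v)]\big]=\omega_S(va).$$
Applying this at attributes $1,\dots,k$ in turn gives $\mathbb E[\omega_S\mathbf 1[x^{(1,\dots,1)}=x]]=1$ for each $x\in S$. Summing over $F$ proves the first claim.

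For the second, fix $j$ and $x,y\in S$, abbreviate $h_i=h_{ij_i}$, and put
$$\Lambda=\max_{0\le i\le k}\max\left\{\frac{\omega^+(x_{\le i})}{d(x_{\le i})},\frac{d(x_{\le i})}{\omega_S(x_{\le i})}\right\}\ge1.$$
If $x^j=x$, then (1) gives
$$h_i(x_i)\le (K-1)\frac{\omega_S(x_{\le i})}{\omega_S(x_{<i})}\le K\Lambda^2p_i(x).$$
Suppose also that $y$ is counted by $N_j$ and that $u\le\Lambda<2u$, where $u\in\{1,2,4,\dots\}$. Then $\omega_S\le2u|S|$, and the event
$$G_u=\{h_i(x_i),h_i(y_i)\le8Ku^2p_i(x)\text{ for all }i\}$$
occurs. By independence,
$$\mathbb P(G_u)\le(8Ku^2)^{2k}\,|S|^{-1}\prod_{i:\,x_i\ne y_i}p_i(x).$$

The weights $\omega^+$ do not involve the functions $h_i$, and the weights $\omega_S$ are nonincreasing in them. Thus $\Lambda$ is nondecreasing in each value of each $h_i$. Conditioning on $G_u$ keeps these values independent and makes them stochastically smaller. By Lemma 8,
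$$\mathbb P(\Lambda\ge u\mid G_u)\le\mathbb P(\Lambda\ge u)=O(u^{-4k-3}).$$
Summing over $u$, the pair $(x,y)$ contributes $O(|S|)\prod_{i:x_i\ne y_i}p_i(x)$ to $\mathbb E[\omega_S^2N_j]$. For each $y$, Lemma 7 bounds the sum of these products over $x$ by $2^k$. Summing over $y$ and $j$ completes the proof. ∎

*Proof of Theorem 1.* Losslessness was shown in Section 2.1.2. The estimate is exact if $S=\varnothing$, so assume otherwise.

*The ideal estimator.* First use true values, true hashes and unclamped exponents. Let $V_t$ consist of the tuples of $S$ lying in some box that holds at most $2^t$ tuples of $S$. The smallest box $B_{j,\ell}$ containing $x^j$ holds at most $N_j$ of them. By Lemma 6, $Y(V_t)=Y(S)$ whenever $N\le2^t$, and $0\le Y(V_t)\le\omega_S$ always.

The variance of the estimate is therefore at most
$$\sum_{t=0}^q2^{t-q}\,\mathbb E\big[\omega_S^2\mathbf 1[N>2^{t-1}]\big]\le4\cdot2^{-q}\,\mathbb E[\omega_S^2N].$$
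Its mean telescopes to $\mathbb E Y(V_q)$, so its squared bias is at most $\mathbb E[\omega_S^2\mathbf 1[N>2^q]]\le2^{-q}\mathbb E[\omega_S^2N]$. By Proposition 5, a suitable $2^q=\Theta(\epsilon^{-2})$ makes the failure probability at most $0.05$.

*Finite precision.* There are $O(n^3)$ hash values, each clamped with probability at most $2^{1-L}$. With $L=O(\log n)$, none is clamped with probability at least $0.99$.

In each box of each bucket, select $\min(|S\cap B|,M+1)$ tuples of $S\cap B$ without looking at the tags. This selects $2^{O(b)}$ tuples in all. With $r=O(b)$, with probability at least $0.99$, distinct selected values of the same attribute and bucket receive distinct tags.

On these two events, an entry is $\top$ exactly when $|S\cap B|>M$. The other entries give the ideal $V_t$ and $V_{t-1}$ up to renaming values. Membership tests are correct because $S_i\cap B\subseteq S\cap B$. Step 3 draws the hashes from their true conditional law. Hence, given the exponents and tags, the actual and ideal estimates have the same distribution.

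*Space.* Fix $j$ and all but the last coordinate of $\ell$. The resulting boxes are nested, and codes determine membership in them. It thus suffices to store the last entry that is not $\top$, together with its position. A bucket takes $O(MbL^{k-1})$ bits, and the capacities sum to $(q+1)2^q$. ∎

### 2.3 Sketching words

When $k$ grows, there are too many box shapes to store. For words we can use a much coarser family of shapes, provided each hash also depends on a short digest of the preceding letters.

Let $\lambda=\lceil\sqrt k+\log(1/\epsilon)\rceil+10$ and $R=2^\lambda$. Cut the positions into $c\le\lambda$ blocks of at most $\lambda$ bits. Regard words as $c$-tuples of blocks, with $d$ and $p_i$ defined accordingly. It suffices to estimate for nonempty $S\subseteq\{0,1\}^k$, since shorter words can be padded by concatenation.

**Definition 3.** A *profile from $i$* is an integer sequence $c\ge D_i\ge\dots\ge D_c=0$. There are at most $4^c\le R^2$ of them. A *filter* with this profile reads blocks $i+1,\dots,c$, starting in a fixed one of $W=R^{22}$ states. Each triple (block index $j$, state, block value) independently receives a uniform next state and an independent coin that succeeds with probability $R^{D_j-D_{j-1}}$. An input *passes* if all coins on its path succeed, which has probability $R^{-D_i}$.

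The next calculation resembles the analysis of remerging paths in random convolutional codes [14].

**Lemma 9.** Let $1\le\alpha\le11$ and let $D$ be a profile from 0. Suppose every $x$ in $S'\subseteq S$ satisfies $R^{-\alpha}\le d(x_{\le j})/R^{D_j}\le R^\alpha$ for $0\le j\le c$. Then the number $X$ of words of $S'$ passing a filter with profile $D$ satisfies $\mathbb EX^2\le R^{2\alpha+1}\mathbb EX$.

*Proof.* Fix $x,y\in S'$. Let $J$ be the set of blocks at which they have the same incoming state and the same value. Given the transitions, both pass with probability $R^{-D_0}\prod_{j\notin J}R^{D_j-D_{j-1}}$.

Let $\nu$ count the $j\in[c]\setminus J$ with $j+1\in J$. Each requires two independent next states to coincide, so a given $J$ occurs with probability at most $W^{-\nu}$. The complement of $J$ consists of at most $\nu+1$ intervals. On each, the product telescopes and is at most $R^{2\alpha}$ times the product of the $p_j(x)$. Since $W\ge R^{2\alpha}$,
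$$\mathbb P(x,y\text{ pass})\le R^{2\alpha-D_0}\sum_{J:\,x_J=y_J}\ \prod_{j\notin J}p_j(x).$$
Sum over $x$ using Lemma 7 and $2^c\le R$, and then over $y$. ∎

*Proof of Theorem 3, upper bound.* Draw $R^6$ filters, called *probes*, for every profile from every $i<c$. Draw $R^{38}$ further filters, called *samplers*, for every profile from 0. A *hybrid* runs a sampler on the first $i$ blocks and a probe from $i$ on the rest. We include the cases $i=0$ (a probe) and $i=c$ (a sampler). There are at most $R^{49}$ hybrids. Read bit by bit, each is a layered deterministic automaton of width $R^{O(1)}$.

*The sketch.* Use capacity $M=R^{51}$. Given a relation $S$ on an interval, a hybrid, and states $\tau,\tau'$ at the two ends of the interval, let $S[\tau,\tau']$ be the set of words of $S$ leading from $\tau$ to $\tau'$. Store every $\langle S[\tau,\tau']\rangle$. This takes $R^{O(1)}$ bits. Union acts entrywise, and
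$$(S\times S')[\tau,\tau'']=\bigcup_{\tau'}S[\tau,\tau']\times S'[\tau',\tau''],$$
so the rules of Section 2.1.2 make the scheme lossless.

*Assigning profiles.* For a prefix $v$ of $i<c$ blocks, let $\Phi(v)$ be the largest $D_i$ among the probes from $i$ passed by some completion of $v$ in $S$. Put $\Phi=0$ on full words. Call $v$ *good* if
$$d(v)/R\le R^{\Phi(v)}\le R^{11}d(v).$$
By a union bound over completions and at most $R^8$ probes, the right inequality fails with probability at most $R^{-3}$.

For the left inequality, at least $d(v)/R^2$ completions share the same profile $(\lfloor\log_Rd(x_{\le j})\rfloor)_{j\ge i}$. Apply Lemma 9 with $\alpha=1$ to these, inside the set of all completions. One probe with this profile is passed with probability at least $(\mathbb EX)^2/\mathbb EX^2\ge R^{-5}$. So all $R^6$ fail with probability at most $e^{-R}\le R^{-3}$.

Call a word good if all its prefixes are. The expected number of bad words is at most $2cR^{-3}|S|\le|S|/R^2$. Give each $x\in S$ the profile $D_j(x)=\min_{i\le j}\Phi(x_{\le i})$. All these profiles begin with the same $D_0$. Since $d$ is nonincreasing along a word, a good word satisfies the hypothesis of Lemma 9 for its own profile, with $\alpha=11$.

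*The estimate.* Count the pairs consisting of a word $x\in F$ and a sampler with profile $D(x)$ that $x$ passes. Multiply by $R^{D_0-38}$.

Given the probes, each word of $F$ contributes 1 in expectation. If there are good words, then $R^{D_0}\le R^{11}|S|$, and by Lemma 9 their contribution has variance at most $R^{23+D_0-38}|S|\le|S|^2/R^4$. Bad words add at most $2|S|/R^2$ to the expected absolute error. The total is at most $3|S|/R^2\le0.01\epsilon|S|$.

*Computing the estimate.* Let $\pi$ denote the probability that a fixed word passes a given hybrid. By Markov's inequality, with probability at least $1-1/R$, every hybrid is passed by at most $R^{50}\pi|S|$ words of $S$. Assume this, and that the empty prefix is good. Then the sketch lists all passing words for every hybrid with $\pi\le R^{-D_0}$.

The sketch reveals $D_0$, because it records emptiness exactly. Take a sampler whose profile $D$ starts at $D_0$, and a word $x$ on its list. Following this sampler for $j$ blocks and then a probe with $D'_j\ge D_j$ gives a hybrid with $\pi\le R^{-D_0}$. The lists of these hybrids show whether $\Phi(x_{\le j})$ is below, equal to or above $D_j$. This decides whether $\min(D_{j-1},\Phi(x_{\le j}))=D_j$ for all $j$, that is, whether $D(x)=D$.

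Membership in each $S_i$ is read from its list for the same sampler. The total failure probability is at most $0.01+1/R+2R^{-3}<0.1$. ∎

### 2.4 Space-complexity lower bounds

We present one relation as a union of products and a second one tuple by tuple, with each tuple hidden in noise. To measure their overlap, a scheme must retain tuples of the second whose coordinates it also retained from the factors of the first. Which tuples these are depends on the shape of the products, and the noisy inputs do not reveal that shape.

Fix an $s$-bit scheme with error $\epsilon\le1/40$ and an integer $\sigma\ge\max(s,1/\epsilon,10^4)$. Put $w=\sigma^3$ and $U=[n]^k$.

**Definition 4.** A *shape* $\theta$ is a partition of the attributes into schemas $I_1,\dots,I_c$, together with side lengths $w\le m_i\le n^{|I_i|}$. Its *random box* is $A=\prod_iA_i$, where the $A_i$ are independent uniform $m_i$-subsets of $[n]^{I_i}$.

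**Proposition 10.** Draw $\theta$ from any distribution on shapes with a common volume $m=\prod_im_i\le|U|/w$. For all schemas $I$ and sizes $\mu\le n^{|I|}$, there are sets $\mathcal M(I,\mu)\subseteq[n]^I$ of density at most $\sigma^{13}/\mu$ with the following property. Suppose that sets $Y_\theta\subseteq U$ satisfy

1. $\prod_i\big(A_i\cap\mathcal M(I_i,m_i)\big)\subseteq Y_\theta$ with probability at least $0.999$, and
2. $\mathbb P(x\in Y_\theta)\le\rho$ for every $x\in U$.

Then $s=\Omega(1/(\epsilon^2\rho))$, with an absolute constant.

We measure information in nats. The next lemma, and its use in comparing a channel with an erasure channel, are known; see Polyanskiy and Wu [15].

**Lemma 11.** Let $\xi\to X\to O$ be a Markov chain, where $X$ is a bit and $O$ has law $P_X$. Put
$$\chi=\sum_o\frac{(P_0(o)-P_1(o))^2}{P_0(o)+P_1(o)}.$$
Then $I(\xi;O)\le\min(1,\chi)\,I(\xi;X)$. If $X$ is uniform, then $\chi\le4I(X;O)$.

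*Proof.* Let $f(p)$ be the entropy of $pP_1+(1-p)P_0$, and $H_2(p)$ the binary entropy. Then
$$-f''(p)=\sum_o\frac{(P_1-P_0)^2}{pP_1+(1-p)P_0}\le\frac{\chi}{p(1-p)}=-\chi H_2''(p).$$
So $\chi H_2-f$ is concave. Jensen's inequality at $p=\mathbb P(X=1\mid\xi)$ gives the factor $\chi$, and data processing gives the factor 1. The last claim is Pinsker's inequality for the posterior of $X$, averaged over $O$. ∎

*Proof of Proposition 10.*

*The instance.* Give each element of each $A_i$ an independent uniform label in $[w]$. Let $A_i^v$ be the class with label $v$, and let $z(x)\in[w]^c$ be the label vector, or *cell*, of $x\in A$.

Draw a uniform bit $\beta$ and an independent uniform bit $Z_u$ for each cell $u$. Put $\delta=20\epsilon$. Independently for each cell, let the bit $Z'_u$ equal $Z_u$ with probability $1/2+\beta\delta$. Define
$$T=\bigcup_{u:\,Z_u=1}A_1^{u_1}\times\dots\times A_c^{u_c},\qquad T'=\{x\in A:Z'_{z(x)}=1\}.$$
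Let $G$ be a list of $m$ independent uniform tuples of $U$. For each $x\in A$, let $G_x$ keep each entry of $G$ independently with probability $1/2$, and form the base relation $G_x\cup(\{x\}\cap T')$. Our expression is the union of these $m$ relations, $G$ and $T$, where $T$ is built as displayed from the base relations $A_i^v$. Its value is $G\cup T\cup T'$.

Given $\beta$, the ratio $|T\cup T'|/m$ has mean $3/4-10\beta\epsilon$. Its variance is at most the probability that two random tuples of $A$ share a cell, which is at most $2/w$. In expectation, at most $2m/w$ entries of $G$ are repeats or lie in $A$. So, with probability at least $0.99$, the value has size within $\epsilon m$ of $(7/4-10\beta\epsilon)m$.

The scheme errs by at most $2\epsilon m$ with probability $2/3$, so its output determines $\beta$ with probability at least $0.65$. Fix a seed for which this holds. By Fano's inequality, the output has at least $0.04$ nats of information about $\beta$.

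*Replacing the noisy inputs by a sample.* For fixed $G$ and $x\in U$, let $P_0$ and $P_1$ be the laws of the sketch of a random half of $G$, without and with $x$ added. Let $\eta(x)=\min(1,\chi)$ for this pair.

Treat a uniform $x$ as an $(m+1)$st entry of $G$. The $m+1$ inclusion bits are independent, so their mutual informations with the sketch, given the entries, sum to at most $s$. By symmetry and Lemma 11, the mean of $\eta(x)$ over $G$ and $x$ is at most $4s/m$.

Let $Q$ contain each $x\in A$ independently with probability $\eta(x)$. Then
$$\gamma(x):=\mathbb P(x\in Q\mid\theta)=\frac m{|U|}\,\mathbb E_G\,\eta(x)\quad\text{satisfies}\quad\sum_x\gamma(x)\le4s,\tag{2}$$
and $\gamma$ does not depend on $\theta$.

Let $\Psi$ be the collection of sketches of the $A_i^v$, and let $\Sigma$ be the sketch computed for $T$. Reveal $\theta,A,G,z,\Psi,\Sigma$. The sketches of the $m$ noisy relations are then outputs of independent channels applied to the bits $Z'_{z(x)}$.

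Replace these channels, one at a time, by channels that reveal the bit if $x\in Q$ and erase it otherwise. Conditionally on all other observations, Lemma 11 bounds the old output's information about $\beta$ by $\eta(x)$ times that of its input bit. The new output has exactly that much. By the chain rule, no replacement decreases the total information.

Write $\mathcal E=(\theta,A,G,\Psi,Q)$ and $\mathcal C=z(Q)$. Since $(\mathcal E,z)$ is independent of $\beta$, we obtain
$$0.04\le I(\beta;\Sigma,Z'_{\mathcal C}\mid\mathcal E,z).\tag{3}$$

*Information per cell.* Fix $\mathcal E$ and $z$, order the cells, and put $\iota_u=I(\Sigma,Z_{<u};Z_u)$. Because $\Sigma$ is computed from $\Psi$ and $Z$, these numbers depend on $\mathcal E$ alone. They satisfy $\iota_u\le1$ and $\sum_u\iota_u\le s$.

The law of $(\Sigma,Z'_{\mathcal C})$ under $\beta=0$ is the product of its two marginals under $\beta=1$. Using it as a reference measure gives the first inequality in
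$$I(\beta;\Sigma,Z'_{\mathcal C})\le\tfrac12I_{\beta=1}(\Sigma;Z'_{\mathcal C})\le\tfrac12\sum_{u\in\mathcal C}I_{\beta=1}(\Sigma,Z_{<u};Z'_u)\le4\delta^2\sum_{x\in Q}\iota_{z(x)}.\tag{4}$$
The second follows from the chain rule and data processing. The third is Lemma 11 for the channel $Z_u\to Z'_u$, which has $\chi=8\delta^2$.

*The sets $\mathcal M$.* Label a uniform $\mu$-subset $B\subseteq[n]^I$ uniformly, and sketch its $w$ classes. Call $a\in B$ *exposed* if, given $B$ and these sketches, some label has posterior probability above $2/w$ for $a$.

The labels are independent, so their mutual informations with the sketches, given $B$, sum to at most $ws$. By Pinsker's inequality, the posterior of an exposed element has divergence at least $2/w^2$ from uniform. Hence at most $w^3s$ elements are exposed in expectation. Define
$$\mathcal M(I,\mu)=\{a:\mathbb P(a\text{ is exposed}\mid a\in B)>1/w\}.$$
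Its density is at most $w^4s/\mu\le\sigma^{13}/\mu$. In our instance, the posterior of a label in $A_i$ given $\mathcal E$ is the one just described, because the rest of $\mathcal E$ is conditionally independent of the labels of $A_i$.

*Summing.* Regard $x\in A$ as having coordinates $x_i\in A_i$. On the event in condition 1, each $x\in Q$ is of one of three kinds.

- Some coordinate is not exposed. Given $\mathcal E$, each cell then has probability at most $2/w$ of being $z(x)$, so $\mathbb E[\iota_{z(x)}\mid\mathcal E]\le2s/w$. By (2), these tuples contribute at most $8s^2/w$ to the expectation of the last sum in (4).
- All coordinates are exposed, but some $x_i\notin\mathcal M(I_i,m_i)$. Given $\theta$ and $x\in Q$, that coordinate is exposed with probability at most $1/w$. The expected number of these tuples is at most $4s/w$.
- The tuple lies in $Y_\theta$. The expected number of these is $\sum_x\gamma(x)\mathbb P(x\in Y_\theta)\le4s\rho$.

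The event in condition 1 is determined by $\mathcal E$, so its complement contributes at most $0.001$ to (3). Combining (3) and (4),
$$0.04\le0.001+4\delta^2(12/\sigma+4s\rho).$$
Since $4\delta^2\le1$ and $\sigma\ge10^4$, we get $16\delta^2s\rho\ge0.03$. ∎

**Lemma 12.** Let $\Delta=\sigma^{15}$ and let $H\ge1$ be an integer. If the attributes can be partitioned into $c\le\sigma$ schemas, each with at least $\Delta^{H+1}$ possible tuples, then $s=\Omega(\epsilon^{-2}H^{c-1}/c)$.

*Proof.* At least $H^{c-1}/c$ vectors $\theta\in[H]^c$ share a common coordinate sum. Choose one of them uniformly and use the side lengths $m_i=\Delta^{\theta_i}$. The volume is fixed and at most $|U|/\Delta$.

Let the *level* of $a\in[n]^{I_i}$ be the largest $t\in[H]$ with $a\in\mathcal M(I_i,\Delta^t)$, or 0 if there is none. Let $Y_\theta$ consist of the tuples with level vector $\theta$. These sets are disjoint, so condition 2 holds with $\rho=c/H^{c-1}$.

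The probability that some $A_i$ contains an element of level above $\theta_i$ is at most
$$\sum_i\sum_{t>\theta_i}\sigma^{13}\Delta^{\theta_i-t}\le2c/\sigma^2\le0.001.$$
Otherwise, every element of $A_i\cap\mathcal M(I_i,m_i)$ has level exactly $\theta_i$. This gives condition 1. ∎

*Proof of Theorem 2.* Put $\sigma=\lceil\epsilon^{-2}\log^kn\rceil$. If $s>\sigma$, we are done. Otherwise, apply Lemma 12 to the $k$ single attributes with $H=\lfloor\log n/\log\Delta\rfloor-1$. In the stated range, $\log\Delta=O(b)$ and $\log n/\log\Delta\ge3$, so $H=\Omega(\log n/b)$. ∎

*Proof of Theorem 3, lower bound.* Let $k$ be large and $\sigma=2^{\lceil\sqrt k\rceil}$. We may assume $s\le\sigma$. Cut the positions into $c=\Theta(\sqrt k)$ intervals of at least $45\lceil\sqrt k\rceil$ bits each. Lemma 12 with $H=2$ gives $s=\Omega(2^c/c)$. ∎

*Proof of Theorem 4.* Let $k$ be large, $\sigma=\lceil2^{k/1000}\rceil$ and $\Delta=2^{\lfloor k/8\rfloor}$. We may assume $s\le\sigma$. Choose $I\subseteq[k]$ uniformly subject to $k/4\le|I|\le3k/4$. Use side length $\Delta$ on $I$ and $\Delta^2$ on its complement $\bar I$.

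For $x\in U$, let $f_x(I)$ be the Hamming distance from $I$ to the family
$$\{J:|J|\ge k/4,\ x_J\in\mathcal M(J,\Delta^2)\},$$
taken to be infinite if the family is empty. Put $Y_I=\{x:f_x(\bar I)=0,\ f_x(I)>k/100\}$.

If condition 1 fails, then for some $J$ within distance $k/100$ of $I$, an element of the side on $I$ agrees on $I\cap J$ with an element of $\mathcal M(J,\Delta^2)$. There are at most $2^{0.081k}$ such $J$, and projecting onto $I\cap J$ raises density by a factor of at most $2^{k/100}$. The failure probability is thus at most
$$2^{0.081k}\cdot\Delta\cdot2^{k/100}\sigma^{13}/\Delta^2=O(2^{-0.02k}).$$

For condition 2, we may assume $f_x$ is finite, in which case it is 1-Lipschitz. For a uniform subset of $[k]$, one of the events $f_x=0$ and $f_x>k/100$ requires a one-sided deviation of at least $k/200$ from the mean. The bounded differences inequality [16] bounds the probability of a one-sided deviation $t$ by $e^{-2t^2/k}$. Restricting $|I|$ at most doubles probabilities, so $\rho\le2e^{-k/20000}$. Proposition 10 finishes the proof. ∎

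## 3 Results

The theorems have three direct consequences for query processing.

**Projection and renaming.** For fixed $k$, store a nonemptiness bit and a sketch of every projection under every assignment of its columns to attributes. This costs a constant factor. Since projection distributes over union and product, the enlarged sketch is losslessly closed under all four operations, up to arity $k$.

**Joins with per-key sketches.** Joining tables $R_1(z,a_1),\dots,R_k(z,a_k)$ and projecting away $z$ gives $\bigcup_z\prod_iA_{i,z}$, where $A_{i,z}=\{a:(z,a)\in R_i\}$. Its sketch can be assembled from separately built sketches of the $A_{i,z}$. Neither size nor accuracy depends on the number of keys. Estimating an intersection and a union then gives the Jaccard index of two such outputs to additive error $O(\epsilon)$.

**Automata.** The length-$k$ words accepted by a nondeterministic binary automaton with $m$ transitions are given by $O(km)$ unions and concatenations. The scheme of Section 2.3 can be generated and operated in time $R^{O(1)}$ per step. It therefore counts these words to relative error $\epsilon$ in time $m\,2^{O(\sqrt k)}\epsilon^{-O(1)}$. The polynomial-time approximation scheme of [17] is consistent with our lower bound, because it keeps consulting the automaton.

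## 4 Conclusion

MinHash's lossless unions and Boolean queries can be kept when Cartesian products are added. At constant accuracy and fixed arity, the cost is $O(\log^{k-1}n)$ codes of LogLog size. Even a lossy, order-dependent scheme can save at most a factor polynomial in $\log\log n$. For unbounded arity the order of the attributes matters: concatenation admits sketches of size $2^{\Theta(\sqrt k)}$, whereas general products need exponential size.

A factor $O(b^k\log(1/\epsilon))$ remains between Theorems 1 and 2, and Theorem 1 uses a random oracle. We have not implemented the sketches or optimized their constants, which are very large in Theorem 3. A practical version for $k=2$ would be a natural next step.
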